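# A Randomized Proximal Newton Method for Monotone Inclusions That Needs No Extragradient Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $0\in F(x)+B(x)$ in a separable Hilbert space, where $B$ is maximal monotone and $F$ is monotone with a Lipschitz continuous derivative on the whole space. The Newton-type method of Solodov and Svaiter follows each regularized Newton step by an extragradient step. We show that the second step can be omitted if the proximal parameter is drawn uniformly from an interval whose length is of the order of the inverse square root of the residual. The regularization constant must be at least a sufficiently large absolute multiple of the Lipschitz constant. If a solution exists, then almost surely the iterates converge weakly to a solution and the residual of the last iterate is $o(1/k)$. The expected residual is $O(1/k)$, with a constant independent of the dimension. Convergence is almost surely superlinear when the inverse operator is Lipschitz continuous around zero.

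**Mathematics Subject Classifications (2020):** 47H05, 49M15, 65K15, 90C33.

**Key words:** maximal monotone operator, regularized Newton method, extragradient step, enlargement, randomization.

## 1. Introduction

The problem treated in this paper is

$$\text{find } x\in\mathcal H \text{ such that } 0\in T(x):=F(x)+B(x). \tag{1.1}$$

Throughout, $\mathcal H$ is a separable real Hilbert space, $B$ is maximal monotone, and $F:\mathcal H\to\mathcal H$ is monotone and differentiable, with

$$\|\nabla F(x)-\nabla F(y)\|\le\gamma\|x-y\|\quad\text{for all }x,y\in\mathcal H .$$

In its simplest form, the hybrid method of Solodov and Svaiter [16] finds $y^k$ and $v^k\in T(y^k)$ with

$$\|c_kv^k+y^k-x^k\|\le\sigma\|y^k-x^k\|,\qquad \sigma\in[0,1), \tag{1.2}$$

and then makes the extragradient step $x^{k+1}=x^k-c_kv^k$. Two observations in that paper lead to our question. In [16, Section 3], an example shows that accepting $y^k$ as the next iterate can cause divergence. In [16, Section 5.2], it is shown that for $B=0$ one regularized Newton step satisfies (1.2), for any $c_k$ in an interval of size $(\gamma\|F(x^k)\|)^{-1/2}$. The freedom to choose within this interval is not used there. *Can a random choice of $c_k$ do the work of the extragradient step?*

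We prove that it can, with the same smoothness assumption and for the general problem (1.1). The parameter $c_k$ is drawn uniformly from $(0,(Mr_k)^{-1/2})$, where $r_k$ is the current residual up to a factor of two and $M$ is at least a large absolute multiple of $\gamma$. One linearized subproblem is solved, and its solution is always accepted.

When $F$ is the gradient of a convex function, the regularized Newton step needs no correction, as shown by Mishchenko [10] and by Doikov and Nesterov [5]. Their proofs use the decrease of the objective, which has no counterpart in (1.1). For general monotone problems, globalization has relied on a projection [15], an extragradient step [16, 11, 1], an optimistic correction term [7], or anchoring [8, 18].

The methods of [11, 1, 7] bound the *smallest* of the first $k$ residuals by $O(1/k)$, and those of [1, 7] need only one linearized subproblem per iteration. We obtain this order in expectation for the *last* iterate, and indeed for the largest of all subsequent residuals, with no correction. To our knowledge, this is the first convergence theorem for uncorrected proximal Newton steps that covers the whole class (1.1). The anchored methods of [8, 18] have faster rates, and we make no claim of optimal complexity.

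Section 2 proves an inequality for the linearization error of a monotone map and relates it to the enlargement of [2]. Section 3 states the algorithm and the theorems, which are proved in Section 4. Section 5 specializes them to equations and variational inequalities.

## 2. The Linearization Error and the Enlargement

Define

$$e(x,y):=F(y)-F(x)-\nabla F(x)(y-x),\qquad q_x(\xi):=\langle\nabla F(x)\xi,\xi\rangle .$$

The quadratic form $q_x$ is nonnegative, hence convex. The integral form of the remainder gives $\|e(x,y)\|\le\frac\gamma2\|y-x\|^2$ and, when $\|y-x\|,\|y'-x'\|\le R$,

$$\|e(x,y)-e(x',y')\|\le2\gamma R\,(\|x-x'\|+\|y-y'\|). \tag{2.1}$$

Both $T$ and its linearization

$$L_x(\cdot):=F(x)+\nabla F(x)(\cdot-x)+B(\cdot)$$

are maximal monotone [13]. Since $T(z)=L_x(z)+e(x,z)$, the monotonicity of $B$ yields

$$\langle\ell-v,y-z\rangle\ge q_x(y-z)-\langle e(x,z),y-z\rangle\quad\text{for }\ell\in L_x(y),\ v\in T(z). \tag{2.2}$$

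The next lemma bounds the right-hand side from below. Its proof is in the spirit of Glaeser's inequality for nonnegative functions [6].

**LEMMA 2.1.** *For all $x,z,\xi\in\mathcal H$,*

$$\langle e(x,z),\xi\rangle-q_x(\xi)\le2\langle F(z)-F(x),z-x\rangle+2q_x(z-x)+\tfrac\gamma2\|z-x\|\,\|\xi\|^2 .$$

*Proof.* Let $s=z-x$. If $\|\xi\|\ge\|s\|$, the last term alone bounds $\langle e(x,z),\xi\rangle$. Otherwise put $\eta=\xi/2$. Expanding $\langle F(z)-F(x+\eta),s-\eta\rangle\ge0$, we obtain

$$\langle e(x,z),\eta\rangle\le\langle F(z)-F(x),s\rangle-\langle\nabla F(x)s,\eta\rangle-\langle\nabla F(x)\eta,s\rangle+q_x(\eta)+\tfrac\gamma2\|\eta\|^2\|s-\eta\| .$$

The two mixed terms add up to at most $q_x(s)+q_x(\eta)$, because $q_x(s+\eta)\ge0$. Now use $\|s-\eta\|\le\frac32\|s\|$ and multiply by two. □

By (2.2), the lemma says that $T(z)$ lies in the $\varepsilon$-enlargement [2], at $z$, of the operator $L_x+\frac\gamma2\|z-x\|(\cdot-z)$, with

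$$\varepsilon=2\langle F(z)-F(x),z-x\rangle+2q_x(z-x).$$

The first term of $\varepsilon$ is an average of $\nabla F$ over a segment, and such averages are controlled by the decrease of the residual along proximal steps. The second term involves $\nabla F$ at a single point. It becomes an average when that point is random. This use of a random evaluation point is familiar from differential equations with rough coefficients [17] and from nonsmooth optimization [4].

We also need some elementary facts about the dependence of a proximal step on its parameter.

**LEMMA 2.2.** *Let $A$ be maximal monotone, and let $q$ be a continuous nonnegative quadratic form with $\langle\ell-\tilde\ell,y-\tilde y\rangle\ge q(y-\tilde y)$ whenever $\ell\in A(y)$, $\tilde\ell\in A(\tilde y)$. Take $u\in A(x)$ and define*

$$y(c)=(I+cA)^{-1}x,\qquad\ell(c)=(x-y(c))/c,\qquad y(0)=x .$$

*Then $\|u-\ell(c)\|^2\le\|u\|^2-\|\ell(c)\|^2$, and $y(\cdot)$ is Lipschitz continuous with constant $\|u\|$. Moreover, with $m=-y'$ and $0<a\le b$,*

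$$\int_a^b\Big(q(m(c))+\frac{\|m(c)-\ell(c)\|^2}{c}\Big)dc\le\frac{\|\ell(a)\|^2-\|\ell(b)\|^2}{2}. \tag{2.3}$$

*Proof.* The first assertion restates $\langle u-\ell(c),\ell(c)\rangle\ge0$. The second follows from $y(b)=(I+aA)^{-1}(x-(b-a)\ell(b))$ and the nonexpansiveness of the resolvent. At almost every $c$ we have $\ell+c\ell'=m$, and the hypothesis on $A$ gives $-\langle\ell',m\rangle\ge q(m)$. Hence $-\langle\ell',\ell\rangle\ge q(m)+c\|\ell'\|^2$. Integration gives (2.3). □

## 3. The Randomized Proximal Newton Method

**ALGORITHM 3.1.**

*Initialization:* Choose $M>0$, $x^0$ and $u^0\in T(x^0)$. Set $r_0=\|u^0\|$.

*Iteration:* For $k=0,1,\dots$, stop if $u^k=0$. Otherwise:

(1) Draw $t_k$ uniformly from $(0,1)$, independently of the past, and set $c_k=t_k(Mr_k)^{-1/2}$.

(2) Let $x^{k+1}$ solve $0\in c_kL_{x^k}(\cdot)+(\cdot-x^k)$, and set

$$u^{k+1}=(x^k-x^{k+1})/c_k+e(x^k,x^{k+1})\in T(x^{k+1}).$$

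(3) Set $r_{k+1}=r_k$ if $r_k/2<\|u^{k+1}\|<2r_k$, and $r_{k+1}=\|u^{k+1}\|$ otherwise.

If the method stops, we extend its sequences as constants.

The pair $(x^{k+1},u^{k+1})$ satisfies (1.2) with $\sigma=\gamma/M$. However, a small relative error and a random parameter do not suffice for convergence. To see this, take $B=0$ and let $F$ be the rotation of $\mathbb R^2$ by $\pi/2$, as in [16]. Replace step (2) by $x^{k+1}=x^k-c_kF(x^k)$ and $u^{k+1}=F(x^{k+1})$. The relative error is then $c_k\le(Mr_0)^{-1/2}$, which is as small as we wish. Yet $\|x^{k+1}\|^2=(1+c_k^2)\|x^k\|^2$. Boundedness would almost surely force $\sum c_k^2=\infty$, so $\|x^k\|\to\infty$ almost surely. The analysis must therefore use the structure of the Newton error.

Our results are as follows.

**THEOREM 3.1.** *There is an absolute constant $K$ with the following property. Suppose that $M\ge K\gamma$. If (1.1) has a solution, then almost surely $\{x^k\}$ converges weakly to a solution. Otherwise, $\{x^k\}$ is almost surely unbounded.*

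**THEOREM 3.2.** *If $M\ge K\gamma$ and $x^*$ solves (1.1), then*

$$\mathbb E\sum_{k=0}^\infty\ \sup_{i\ge k}\|u^i\|\le C\big(M\|x^0-x^*\|^2+\|u^0\|\big),$$

*where $C$ is an absolute constant. In particular, $\|u^k\|=o(1/k)$ almost surely, and*

$$\mathbb E\sup_{i\ge k}\|u^i\|\le\frac{C(M\|x^0-x^*\|^2+\|u^0\|)}{k+1}.$$

**THEOREM 3.3.** *Suppose in addition that, for some $L,\delta>0$, we have $\|y-x^*\|\le L\|v\|$ whenever $v\in T(y)$ and $\|v\|\le\delta$. Then almost surely the method either stops at $x^*$ or converges to it $Q$-superlinearly.*

## 4. Convergence Analysis

The triples $(x^k,u^k,r_k)$ form a Markov chain. So that we can restart it at any index, we allow any $r_0$ with $r_0/2<\|u^0\|<2r_0$. We write $\mathbb E_k$ for expectation conditional on $t_0,\dots,t_{k-1}$.

Let $K=\theta^{-2}$, where $\theta>0$ is a small absolute constant, to be decreased finitely many times. The notation $a\lesssim b$ means $a\le Cb$. Until $\theta$ is fixed, $C$ denotes absolute constants *independent of $\theta$*.

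A *stage* is a maximal run of iterations with the same value $r$ of $r_k$. Let $s=\sqrt{r/M}$, and replace $x$, $F$, $B$ by $x/s$, $F(s\,\cdot)/r$, $B(s\,\cdot)/r$. This turns $r$ into $1$, $c_k$ into $t_k$, and $\gamma$ into $\gamma/M\le\theta^2$. Accordingly, through Lemma 4.5 we assume that

$$\gamma=\theta^2,\qquad \tfrac12<\|u^0\|<2,\qquad c_k=t_k\ \text{ for all }k .$$

The stage ends at the stopping time $N:=\inf\{k:\|u^k\|\notin(\frac12,2)\}$. The iterates after $N$ are auxiliary.

Let $y_k(\cdot)$, $\ell_k(\cdot)$, $m_k(\cdot)$ be the functions of Lemma 2.2 for $A=L_{x^k}$, $q=q_{x^k}$, $x=x^k$, $u=u^k$. Put $\ell^k=\ell_k(c_k)$. For small $\theta$, induction gives

$$x^{k+1}=x^k-c_k\ell^k,\qquad\|\ell^k\|\le\|u^k\|\le3,\qquad\|u^{k+1}-\ell^k\|\le5\theta^2\qquad(k\le N+4). \tag{4.1}$$

We compare $\{x^k\}$ with a sequence of exact proximal steps that is pulled weakly towards it. Let $z^0=x^0$, $v^0=u^0$, $\rho^k:=x^k-z^k$, and

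$$z^{k+1}+c_kv^{k+1}=z^k+\theta c_k\rho^k,\qquad v^{k+1}\in T(z^{k+1}).$$

Then

$$\rho^{k+1}=(1-\theta c_k)\rho^k+c_k(v^{k+1}-\ell^k). \tag{4.2}$$

Take the inner product with $\rho^{k+1}$. Since $\langle v^{k+1}-u^{k+1},\rho^{k+1}\rangle\le0$, we obtain from (4.1), by induction,

$$\|\rho^{k+1}\|\le(1-\theta c_k)\|\rho^k\|+5\theta^2c_k\le5\theta\qquad(k\le N+4). \tag{4.3}$$

The same inner product also gives

$$\|\rho^{k+1}\|^2\le(1-\theta c_k)\|\rho^k\|^2+2\zeta_k,\qquad\zeta_k:=\max\{0,\langle v^{k+1}-\ell^k,\rho^{k+1}\rangle\}, \tag{4.4}$$

and $\zeta_k\le25\theta^3$ for $k\le N+4$. Next, monotonicity gives $\langle v^{k+1}-v^k,\theta\rho^k-v^{k+1}\rangle\ge0$. Therefore

$$\delta_k:=\|v^k\|^2-\|v^{k+1}\|^2+2\theta^2\|\rho^k\|^2\ \ge\ \|v^{k+1}-v^k-\theta\rho^k\|^2+\theta^2\|\rho^k\|^2 . \tag{4.5}$$

In particular, $\|v^{k+1}-v^k\|^2\le2\delta_k$.

We shall apply Lemma 2.1 on a segment that is determined before $c_k$ is drawn. Define $w^k$ by $w^k\in T(z^k-3w^k)$, and let

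$$p_k(\lambda):=z^k-\lambda w^k\quad(0\le\lambda\le3),\qquad D_k:=\|v^k\|^2-\|w^k\|^2,\qquad S_k:=q_{p_k(c_k)}(w^k).$$

Since $I-(I+3T)^{-1}$ is nonexpansive, $\|w^k\|\le\|u^k\|+\|\rho^k\|/3\le4$ for $k\le N$. By the monotonicity of $B$,

$$D_k=\|v^k-w^k\|^2+2\langle v^k-w^k,w^k\rangle\ge\|v^k-w^k\|^2+2\int_0^3q_{p_k(\lambda)}(w^k)\,d\lambda . \tag{4.6}$$

**LEMMA 4.1.** *For every $k$, we have $\mathbb E_kS_k\le D_k\lesssim\mathbb E_k(\delta_k+\dots+\delta_{k+4})$.*

*Proof.* The first inequality follows from (4.6), as $c_k$ is uniform on $(0,1)$.

For the second, let $X=\delta_k+\dots+\delta_{k+4}$, $\lambda=c_k+\dots+c_{k+4}$, $v=v^{k+5}$ and $w=w^k$. By (4.5), $z^{k+5}=z^k-\lambda v+\xi$ with $\|\xi\|^2\lesssim X$. Monotonicity between $z^k-3w$ and $z^{k+5}$ gives

$$0\le\langle w-v,\lambda v-3w-\xi\rangle\le(\lambda-3)\langle w-v,v\rangle+\|\xi\|^2/12 .$$

If $\lambda\ge4$, it follows that $\|w\|^2\ge\|v\|^2-\|\xi\|^2/6$. Since $\|v^k\|^2-\|v\|^2\le X$, we then have $D_k\lesssim X$. The event $\lambda\ge4$ has conditional probability at least $5^{-5}$, while $D_k$ is determined by $t_0,\dots,t_{k-1}$ and $X\ge0$. □

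For $k\ge1$ put $\varepsilon_k:=D_{k-1}+S_{k-1}+\delta_{k-1}+\theta^2\|\rho^k\|^2$, and let $\varepsilon_0=0$.

**LEMMA 4.2.** *Let $1\le k\le N$, $\lambda\in[0,2]$ and $\|z-z^k\|\le8$. Then for every $\xi$,*

$$\langle e(x^k,z),\xi\rangle-q_{x^k}(\xi)\lesssim\varepsilon_k+\|z-z^k+\lambda v^k\|^2+\theta^2\|\xi\|^2 .$$

*Proof.* Let $p=p_{k-1}(c_{k-1})$ and $\tilde p=p_{k-1}(c_{k-1}+\lambda)$. By (4.6),

$$\langle F(\tilde p)-F(p),\tilde p-p\rangle\le D_{k-1},\qquad q_p(\tilde p-p)\le4S_{k-1}.$$

Lemma 2.1 therefore gives $\langle e(p,\tilde p),\xi\rangle-q_p(\xi)\lesssim\varepsilon_k+\theta^2\|\xi\|^2$.

The mutual distances of $x^k,z,p,\tilde p$ are bounded by an absolute constant. Hence $|q_p(\xi)-q_{x^k}(\xi)|\lesssim\theta^2\|\xi\|^2$ and, by (2.1),

$$\langle e(x^k,z)-e(p,\tilde p),\xi\rangle\lesssim\theta^2\big(\|x^k-p\|^2+\|z-\tilde p\|^2+\|\xi\|^2\big).$$

Finally,

$$\begin{aligned}z^k-p&=c_{k-1}(w^{k-1}-v^k+\theta\rho^{k-1}),\\ x^k-p&=\rho^k+(z^k-p),\\ z-\tilde p&=(z-z^k+\lambda v^k)+(z^k-p)+\lambda(w^{k-1}-v^k).\end{aligned}$$

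By (4.5) and (4.6), both $\|w^{k-1}-v^k\|^2$ and $\|z^k-p\|^2$ are $\lesssim D_{k-1}+\delta_{k-1}$. The assertion follows. □

The next bounds do not depend on the length of the stage.

**COROLLARY 4.3.** *If $\theta$ is small enough, then*

(1) $\mathbb E\sum_{k\le N}(\delta_k+D_k+\varepsilon_k)\lesssim1$ *and* $\mathbb E\sum_{k\le N}\|\rho^k\|^2\lesssim1/\theta$;

(2) *if $\|u^0\|=1$, then* $\mathbb P(N<\infty,\ \|u^N\|\ge2)\lesssim\theta$.

*Proof.* Let $n$ be the minimum of $N$ and a fixed integer. Let $\Delta$, $P$, $Z$ be the expectations of the sums of $\delta_k$, $\|\rho^k\|^2$, $\zeta_k$, respectively, over $0\le k\le n+4$. They are finite. Summing the definition of $\delta_k$, and summing (4.4) with $\mathbb E_kc_k=\frac12$, we obtain

$$\Delta\le4+2\theta^2P,\qquad\theta P\le4Z .$$

By Lemma 4.1 and (4.5), $\mathbb E\sum_{k\le n}(D_k+\varepsilon_k)\lesssim\Delta$.

For $1\le k\le n$, combine (2.2) with Lemma 4.2 for $z=z^{k+1}$, $\lambda=c_k$, $\xi=\rho^{k+1}$. In view of (4.5), this gives $\zeta_k\lesssim\varepsilon_k+\delta_k+\delta_{k+1}$. The other five terms of $Z$ are bounded. Thus

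$$Z\lesssim1+\Delta\lesssim1+\theta Z .$$

For small $\theta$ we conclude that $Z\lesssim1$, $\Delta\lesssim1$ and $P\lesssim1/\theta$. Item (1) follows by monotone convergence.

For item (2), note that $\|v^k\|^2\le1+2\theta^2\sum_{j<k}\|\rho^j\|^2$. By item (1) and Markov's inequality, outside an event of probability $\lesssim\theta$ we have $\|v^k\|\le3/2$ for all $k\le N$. Assume this bound. If $k<N$ and $c_k>10\|\rho^k\|$, then (4.1)–(4.3) give

$$\|u^{k+1}\|\le\|v^{k+1}\|+2\|\rho^k\|/c_k+10\theta^2<1.8 .$$

One iteration increases $\|u^k\|$ by at most $5\theta^2$. So $\|u^N\|\ge2$ requires $N\ge4$ and $c_k\le10\|\rho^k\|$ for $k=N-4,\dots,N-1$. For these indices, (4.3) gives $\|\rho^{k+1}\|\le2\|\rho^k\|$. Hence $c_j,\dots,c_{j+3}\le80\|\rho^j\|$ for some $j<N$. The probability of this is at most

$$\mathbb E\sum_{j<N}(80\|\rho^j\|)^4\lesssim\theta^2\,\mathbb E\sum_{j<N}\|\rho^j\|^2\lesssim\theta. \qquad\square$$

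We next show that the curves $y_k(\cdot)$ are nearly straight, and that consecutive ones are nearly parallel. Define

$$b_k:=\sup_{0<a\le1}\Big\{a^2\|\ell_k(a)-\ell_k(1)\|^2+a\int_a^1\|m_k(c)-\ell_k(1)\|^2dc\Big\},\qquad\beta_k:=b_k+\|\ell_{k+1}(1)-\ell_k(1)\|^2 .$$

**LEMMA 4.4.** *If $\theta$ is small enough, then $\mathbb E_i\sum_{i\le k\le N}\beta_k\lesssim1/\theta$ on the event $\{i<N\}$.*

*Proof.* The quantity $\beta_k$ depends only on $x^k$ and $x^{k+1}$. By the Markov property it suffices to treat $i=0$.

Fix $1\le k\le N$ and $a\in(0,1]$. We omit the index $k$ and write $q=q_x$. Define $\bar w\in T(\bar z)$ by $\bar z=z-2\bar w$. As before, $\|\bar w\|\le4$. Lemma 2.2, applied to $T$ with the zero form, gives

$$\|v-\bar w\|^2\le\|v\|^2-\|\bar w\|^2\le D .$$

Put

$$\xi:=\rho+\bar w-\ell(1),\qquad \Gamma(a):=\int_a^1\|m(c)-\ell(c)\|^2\frac{dc}c .$$

Then $z-y(1)=\bar w-\xi$ and $y(1)-\bar z=\bar w+\xi$. We estimate the three legs of the path $z\to y(a)\to y(1)\to\bar z$:

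$$\begin{aligned}
\tfrac1a q(z-y(a))+\tfrac14\|v-\ell(a)\|^2&\le\tfrac12\big(\|v\|^2-\|\ell(a)\|^2\big)+C\|\rho\|^2/a^2,\\
\textstyle\int_a^1q(m(c))\,dc+\Gamma(a)&\le\tfrac12\big(\|\ell(a)\|^2-\|\ell(1)\|^2\big),\\
q(\bar w+\xi)+\|\ell(1)-\bar w\|^2&\le\tfrac12\big(\|\ell(1)\|^2-\|\bar w\|^2\big)+\tfrac12\|\rho\|^2+\langle e(x,\bar z),\bar w+\xi\rangle .
\end{aligned}$$

The second inequality is (2.3). The first follows from (2.2) for the points $y(a),z$, divided by $a$, using $z-y(a)=a\ell(a)-\rho$, $\|e(x,z)\|\le\|\rho\|^2$ and Young's inequality. The third follows from (2.2) for the points $y(1),\bar z$ and Young's inequality.

By convexity, $q(\bar w-\xi)\le\frac1aq(z-y(a))+\int_a^1q(m(c))\,dc$. Also $q(\bar w-\xi)+q(\bar w+\xi)=2q(\bar w)+2q(\xi)$. By the monotonicity of $F$,

$$\langle e(x,\bar z),\bar w\rangle=\langle F(\bar z)-F(z),\bar w\rangle+2q(\bar w)+\langle e(x,z),\bar w\rangle\le2q(\bar w)+C\|\rho\|^2 .$$

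So when the three inequalities are added, the terms $2q(\bar w)$ cancel, leaving

$$\Gamma(a)+\tfrac14\|v-\ell(a)\|^2+\|\ell(1)-\bar w\|^2\le\tfrac12D+C\|\rho\|^2/a^2+\langle e(x,\bar z),\xi\rangle-2q(\xi).$$

By Lemma 4.2 at the point $\bar z$ with $\lambda=2$, the last two terms together are at most $C(\varepsilon+D+\|\rho\|^2+\theta^2\|\ell(1)-\bar w\|^2)$. For small $\theta$ we obtain

$$\Gamma(a)+\|v^k-\ell_k(a)\|^2\lesssim X_k/a^2,\qquad X_k:=\varepsilon_k+D_k+\|\rho^k\|^2 .$$

Since $\int_a^1\|m-\ell\|^2dc=a\Gamma(a)+\int_a^1\Gamma(c)\,dc$, this implies $b_k\lesssim X_k$. It also implies $\beta_k\lesssim X_k+X_{k+1}+\delta_k$ for $1\le k<N$. The terms $\beta_0$ and $\beta_N$ are bounded by (4.1) and Lemma 2.2. Corollary 4.3 completes the proof. □

The following estimate takes the place of the Fejér inequality [16, Lemma 2.3] that the extragradient step provides. What matters is that the exponent $3/2$ is less than $2$.

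**LEMMA 4.5.** *Let $x^*$ solve (1.1), and put $d_k=\|x^k-x^*\|$. If $\theta$ is small enough, there is a constant $C_\theta$, depending only on $\theta$, such that every bounded stopping time $\tau\le N$ satisfies*

$$\mathbb E\,d_\tau^2+\tfrac1{20}\mathbb E\,\tau\le d_0^2+C_\theta\big(1+d_0^{3/2}\big).$$

*In particular, $N$ is almost surely finite.*

*Proof.* We may assume that $\tau\ge1$. Define

$$h(x):=\langle F(x)-F(x^*),x-x^*\rangle\ge0,\qquad h_k:=h(x^k).$$

Then $\nabla h(x)=F(x)-F(x^*)+\nabla F(x)^*(x-x^*)$. Expanding $h(x-\xi)\ge0$ gives

$$\langle\nabla h(x),\xi\rangle\le h(x)+q_x(\xi)+\tfrac12\theta^2\|\xi\|^2(\|x-x^*\|+\|\xi\|). \tag{4.7}$$

Since $-F(x^*)\in B(x^*)$ and $B$ is monotone, for $k\le N$ we have $h_k\le\langle u^k,x^k-x^*\rangle\le3d_k$ and

$$\langle\ell^k,x^{k+1}-x^*\rangle\ge h_k-c_k\langle\nabla h(x^k),\ell^k\rangle .$$

Consequently,

$$d_{k+1}^2\le d_k^2-c_k^2\|\ell^k\|^2-2c_kh_k+2c_k^2\langle\nabla h(x^k),\ell^k\rangle. \tag{4.8}$$

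We shall replace $\ell^k$ in the last term by the tangent of the curve from which $x^k$ was drawn. The expectation of that term can then be integrated.

*Step 1: integration along the curve.* For $k<N$ let $A_k:=\|u^k\|^2-\|\ell_k(1)\|^2$ and $a_k:=(1+d_k)^{-1/2}$. Define

$$\mu^k:=\begin{cases}\ell_k(a_k)&\text{if }c_k\le a_k,\\ m_k(c_k)&\text{if }c_k>a_k,\end{cases}\qquad g_{k+1}:=\langle\nabla h(x^{k+1}),\mu^k\rangle .$$

Note that $\|\mu^k\|\le2$, and that $\ell_k(c)$ is the mean of $m_k$ over $(0,c)$. By (2.3) and Jensen's inequality, each of

$$\int_0^1q_{x^k}(m_k(c))\,dc,\qquad c\,q_{x^k}(\ell_k(c))\ \ (0<c\le1),\qquad\mathbb E_k\,q_{x^k}(\mu^k) \tag{4.9}$$

is at most $A_k/2$. Using also the definition of $b_k$, we get

$$\mathbb E_k\,q_{x^{k+1}}(\mu^k)\lesssim A_k+\theta^2,\qquad\mathbb E_k\|\mu^k-\ell_k(1)\|^2\le b_k/a_k. \tag{4.10}$$

Since $y_k'=-m_k$, and $\ell_k(a_k)-m_k$ has mean zero on $(0,a_k)$,

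$$\mathbb E_k\,g_{k+1}=h_k-h(y_k(1))+\int_0^{a_k}\big\langle\nabla h(y_k(c))-\nabla h(x^k),\ \ell_k(a_k)-m_k(c)\big\rangle\,dc .$$

The difference of gradients equals $(\nabla F(x^k)+\nabla F(x^k)^*)(y_k(c)-x^k)$ plus a vector of norm $\lesssim\theta^2c(1+d_k)$. By the choice of $a_k$, the latter contributes at most $C\theta^2$ to the integral. By (4.9), the former contributes at most

$$\int_0^{a_k}\big[q_{x^k}(c\,\ell_k(c))+q_{x^k}(\ell_k(a_k)-m_k(c))\big]dc\le A_k .$$

Thus

$$\mathbb E_k\,g_{k+1}\le h_k+A_k+C\theta^2. \tag{4.11}$$

*Step 2: summation.* For $1\le k<N$ put $\xi^k:=3c_k(\ell^k-\mu^{k-1})$. The last term of (4.8) equals

$$2c_k^2g_k+\tfrac23c_k\langle\nabla h(x^k),\xi^k\rangle .$$

Apply (4.7) to $\xi^k$. Using $\mathbb E_kc_k=\frac12$, $\mathbb E_kc_k^2=\frac13$ and $\|\ell^k\|^2\ge\|\ell_k(1)\|^2\ge\frac14-A_k$, we obtain

$$\mathbb E_kd_{k+1}^2\le d_k^2-\tfrac1{12}+A_k+\tfrac23(g_k-h_k)+C\,\mathbb E_k\big[q_{x^k}(\xi^k)+(1+d_k)\|\xi^k\|^2\big]. \tag{4.12}$$

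Here

$$q_{x^k}(\xi^k)\lesssim A_k+q_{x^k}(\mu^{k-1}),\qquad\|\xi^k\|^2\lesssim\beta_k+\beta_{k-1}+\|\mu^{k-1}-\ell_{k-1}(1)\|^2 .$$

The terms containing $\mu^{k-1}$ are nonnegative, and their conditional expectations are bounded in (4.10). By (4.11),

$$\mathbb E\sum_{1\le k<\tau}(g_k-h_k)\le h_0-\mathbb E\,g_\tau+\mathbb E\sum_{k<\tau}(A_k+C\theta^2).$$

By (4.7), $-g_\tau\le q_{x^\tau}(\mu^{\tau-1})+C(1+d_\tau)$, and the first of these terms is at most $\sum_{k<\tau}q_{x^{k+1}}(\mu^k)$.

Let $W_k:=\max_{i\le k}(1+d_i)^{3/2}$. Sum (4.12) over $1\le k<\tau$. Since $|d_{k+1}-d_k|\le2$ for $k<N$, which also handles the step $k=0$, we arrive at

$$\mathbb E\,d_\tau^2+\tfrac1{12}\mathbb E\,\tau\le d_0^2+C\,\mathbb E\Big[W_\tau+\sum_{k<\tau}\big(\theta^2+A_k+W_k\beta_k\big)\Big]. \tag{4.13}$$

*Step 3: the remaining sums.* We have $c_k(\|\ell^k\|^2-\|\ell_k(1)\|^2)\lesssim\sqrt{\beta_k}\le\theta+\beta_k/\theta$. Together with (4.1), this gives

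$$c_kA_k\le\|u^k\|^2-\|u^{k+1}\|^2+C(\theta+\beta_k/\theta).$$

By Lemma 4.4, therefore, $\mathbb E\sum_{k<\tau}A_k\lesssim\theta^{-2}+\theta\,\mathbb E\tau$. With $W_{-1}=0$, the same lemma gives

$$\mathbb E\sum_{k<\tau}W_k\beta_k\le\mathbb E\sum_{i<\tau}(W_i-W_{i-1})\,\mathbb E_i\!\!\sum_{i\le k\le N}\!\beta_k\lesssim\theta^{-1}\mathbb EW_\tau .$$

For small $\theta$, (4.13) now becomes

$$\mathbb E\,d_\tau^2+\tfrac1{20}\mathbb E\,\tau\le d_0^2+C\theta^{-2}\,\mathbb EW_\tau. \tag{4.14}$$

We bound $\mathbb EW_\tau$ by Lenglart's argument [9]. Fix an integer $n$, and let $G<\infty$ be the supremum of $\mathbb E(1+d_\tau^2)$ over stopping times $\tau\le\min\{N,n\}$. Stopping at the first passage above $\lambda$ shows that

$$\mathbb P\Big(\max_{k\le\min\{N,n\}}(1+d_k^2)>\lambda\Big)\le G/\lambda .$$

Integration gives $\mathbb EW_\tau\lesssim G^{3/4}$ for all these $\tau$. By (4.14), $G\le1+d_0^2+C\theta^{-2}G^{3/4}$, so $G\lesssim d_0^2+\theta^{-8}$. Substituting in (4.14) proves the lemma. □

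We now fix $\theta$, so that $C_\theta$ is an absolute constant, and return to the original variables.

*Proof of Theorem 3.2.* Let $s_k=\sqrt{r_k/M}$ and $d_k=\|x^k-x^*\|$. Let $0=k_0<k_1<\cdots$ be the indices at which the stages begin. They are almost surely finite by Lemma 4.5. If the method stops, each later index counts as a stage with $r_k=0$.

By (4.1), $r_{k_{j+1}}\le3r_{k_j}$. For $j\ge1$, Corollary 4.3(2) shows that $r_{k_{j+1}}\le r_{k_j}/2$ with conditional probability at least $0.9$, provided $\theta$ was chosen small enough. Hence

$$\mathbb E\,r_{k_j}\le4(3/4)^jr_0,\qquad\mathbb E\sup_kr_k\le16r_0. \tag{4.15}$$

Take any bounded stopping time $\tau$, and put $\tau_j=\min\{\tau,k_j\}$ and $Q_j=\mathbb E\,d_{\tau_j}^2$. Apply Lemma 4.5 to stage $j$, conditionally on its past, and undo the scaling. By Hölder's inequality and (4.15),

$$\begin{aligned}Q_{j+1}+\tfrac1{20}\mathbb E\sum_{\tau_j\le k<\tau_{j+1}}s_k^2&\le Q_j+C\,\mathbb E\big(s_{k_j}^2+s_{k_j}^{1/2}d_{\tau_j}^{3/2}\big)\\&\le Q_j+C(3/4)^{j/4}\big(s_0^2+s_0^{1/2}Q_j^{3/4}\big).\end{aligned}$$

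Since $s_0^{1/2}Q_j^{3/4}\le s_0^2+Q_j$, we first get $\sup_jQ_j\le C(d_0^2+s_0^2)$. Summing over $j$ then gives

$$\mathbb E\,d_\tau^2+\tfrac1{20}\mathbb E\sum_{k<\tau}s_k^2\le d_0^2+C\big(s_0^2+s_0^{1/2}d_0^{3/2}\big). \tag{4.16}$$

In particular, $\mathbb E\sum_kr_k\le C(Md_0^2+r_0)$. Restarting (4.15) at index $k$ gives $\mathbb E_k\sup_{i\ge k}\|u^i\|\le32r_k$. This proves the first assertion. The other two follow because $\sup_{i\ge k}\|u^i\|$ is nonincreasing in $k$. □

*Proof of Theorem 3.1.* Suppose first that $x^*$ is a solution. Let $U_k$ be the essential supremum of $\mathbb E_kd_\tau^2$ over bounded stopping times $\tau\ge k$. Restarting (4.16) at index $k$, we obtain

$$d_k^2\le U_k\le d_k^2+C\big(s_k^2+s_k^{1/2}d_k^{3/2}\big).$$

The process $\{U_k\}$ is the increasing limit of the finite-horizon Snell envelopes of $\{d_k^2\}$. It is therefore a nonnegative supermartingale, and converges almost surely. Since $s_k\to0$ almost surely, so does $\{d_k\}$.

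As in [3], we apply this to a countable dense subset of the solution set. It follows that, almost surely, $\|x^k-x^*\|$ converges for every solution $x^*$. Since $u^k\in T(x^k)$ and $u^k\to0$ strongly, all weak accumulation points of $\{x^k\}$ are solutions. Opial's lemma [12] gives weak convergence.

If there is no solution, we use the truncation argument of [14, 16]. Fix an integer $R>\|x^0\|$, and add to $B$ the normal cone of the ball $\{\|x\|\le R+1\}$. The resulting operator $B'$ is maximal monotone [13]. The operator $F+B'$ has bounded domain, and hence a zero [14, Proposition 2].

Run the algorithm for $B'$ with the same initial data and the same $t_k$. On the event $\sup_k\|x^k\|\le R$, the two runs coincide. Almost surely on this event, their weak limit is a zero of $F+B'$ in the interior of the ball, and so it solves (1.1). The event therefore has probability zero for every $R$. □

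*Proof of Theorem 3.3.* Suppose that the method does not stop. Almost surely $u^k\to0$, so $d_k\le L\|u^k\|$ for large $k$. Put

$$\alpha_k:=1/c_k+\tfrac\gamma2\|x^{k+1}-x^k\| .$$

Step (2) of the algorithm gives

$$\|u^{k+1}\|\le\alpha_k(d_k+d_{k+1}). \tag{4.17}$$

We always have $\|u^{k+1}\|\le(1+\gamma/M)\|u^k\|\le2\|u^k\|$. Hence $\|u^{k+1}\|\le3L\alpha_k\|u^k\|$ for large $k$.

Now $\alpha_k\to0$ along the indices with $t_k\ge1/2$, which almost surely have density $1/2$. So $\|u^k\|$, and with it $r_k$, decreases faster than any geometric sequence. By the Borel–Cantelli lemma, $t_k\ge k^{-2}$ for all large $k$. Therefore $c_k\to\infty$ and $\alpha_k\to0$ along the whole sequence. Finally, (4.17) gives $d_{k+1}\le L\alpha_k(d_k+d_{k+1})$ for large $k$, so $d_{k+1}/d_k\to0$. □

## 5. Some Applications

### 5.1. Monotone equations

For $B=0$ we have $u^k=F(x^k)$, and Algorithm 3.1 reads

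$$x^{k+1}=x^k-\Big(\nabla F(x^k)+\frac{\sqrt{Mr_k}}{t_k}\,I\Big)^{-1}F(x^k).$$

This is the Newton step of [16, Section 5.2], used alone. An iteration requires one value of $F$, one Jacobian and one linear system.

Let $\mathcal H=\mathbb R^n$ and $M\ge K\gamma$. If $F$ has a zero, then from any starting point the whole sequence converges almost surely to a zero. The Jacobian may be nonsymmetric and singular, and the solution set may be unbounded. If the Jacobian is nonsingular at a zero, Theorem 3.3 applies, so the randomization preserves superlinear convergence.

### 5.2. Variational inequalities

Let $B$ be the normal cone of a nonempty closed convex set $X$. Take $x^0\in X$ and $u^0=F(x^0)$. Step (2) is then one strongly monotone affine variational inequality on $X$. When $X=\mathbb R^n_+$, it is a linear complementarity problem with a positive definite matrix. All iterates are feasible.

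If $X$ has finite diameter $D$, then $\langle F(x^k),x^k-y\rangle\le\langle u^k,x^k-y\rangle\le D\|u^k\|$ for all $y\in X$. For $M\ge K\gamma$, Theorem 3.2 therefore bounds the gap function at the last iterate:

$$\mathbb E\sup_{y\in X}\langle F(x^k),x^k-y\rangle\le\frac{CD\,(MD^2+\|F(x^0)\|)}{k+1}.$$

## 6. Concluding Remarks

For the errors produced by linearizing a smooth monotone map, a random proximal parameter can replace the extragradient step. The draw has two main uses in the proof. In Lemma 4.1 it turns a pointwise value of the derivative into an average. In (4.11) it allows the term that obstructs Fejér monotonicity to be integrated.

The constant $K$ given by the proof is large, and we have not tried to optimize it. Also, Lemma 2.1 and (4.7) test monotonicity at points that may lie outside the domain of $B$. Our theorems therefore do not cover maps that are monotone only on the feasible set.
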